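# Near-optimal model reduction of symmetric passive systems by retaining spectral zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral zero method of Antoulas and Sorensen reduces a passive system by retaining some of its spectral zeros. Every selection gives a passive model, but not necessarily an accurate one. This paper determines how many spectral zeros are needed for strictly passive $m$-port systems with a symmetric state-space realization, such as RC and RL networks. The error is a relative error, uniform over all frequencies.

We prove that some $(m+1)k$ spectral zeros match the best strictly passive model of order $k$, up to an explicit factor depending only on $m$ and $k$. No such factor exists for $(m+1)k-1$ spectral zeros. For SISO systems, at most $6k$ spectral zeros match the optimum up to an absolute constant, provided the optimal error is below an absolute threshold. Positive-real balanced truncation does not have this last property. The reduced models are passive, but we do not claim that they are symmetric.

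**Index Terms:** spectral zeros, zeros interlacing poles (ZIP), symmetric state-space systems, positive-real singular values, a priori error bounds, volume sampling.

## 1. Introduction

The spectral zeros of a passive circuit are the exponents of its optimal charging and discharging trajectories. Kumar and Belur [1] showed that for symmetric MIMO systems they are real, and that each lies between a pole and a zero. Among the directions they left open are the relation between spectral zeros and positive-real singular values, and model reduction of such MIMO systems.

This paper treats the two together, through one question. How many optimal charging modes must a reduced model keep in order to be about as accurate as the best model of order $k$?

### 1.1 Background and related work

Antoulas [2] and Sorensen [3] showed that interpolation at spectral zeros preserves passivity. The resulting model is the maximum-entropy interpolant [4], and it retains trajectories of minimal dissipation [5]. Selection rules have been proposed on the basis of dominance [6] and greedy pivoting [7], with numerical evidence for their accuracy. We know of no earlier rule with a uniform error bound in terms of the trailing singular values or the optimal error.

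Such bounds are the usual reason to prefer balancing. Positive-real balanced truncation has a bound by the tail sum of the singular values [8]. The corresponding bound for ordinary balanced truncation is attained by symmetric SISO systems [9].

Our proofs use several known tools:

- Helton's hyperbolic metric [10];
- cascade factorization of $J$-unitary functions [11];
- explicit solutions of canonical systems [12];
- Hankel-norm approximation [13];
- a low-rank identity for Lyapunov equations [14];
- volume sampling [15], [16].

### 1.2 An RC network: example

The RC impedance $G(s)=\frac{(s+2)(s+5)}{(s+1)(s+3)}$ of [1] has antistable spectral zeros $\mu\approx1.542$ and $\mu\approx3.553$. Retaining one of them gives the model
$$\frac{s+\mu G(\mu)}{s+\mu/G(\mu)},$$
with error $0.189$ or $0.274$ respectively, in the sense of (1) below. There is no parameter to tune. In general, too, the method offers only finitely many models, so it is not obvious that any of them is near the optimum.

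### 1.3 Contributions of the paper

Write $\operatorname{Re}Y=(Y+Y^*)/2$. The hyperbolic distance $d$ between strictly passive systems is given by
$$2\sinh\frac{d(G,\hat G)}2=\sup_{s\in\mathrm i\mathbb R}\big\|(\operatorname{Re}\hat G)^{-1/2}(G-\hat G)(\operatorname{Re}G)^{-1/2}\big\|.\tag{1}$$
It bounds the relative error: $\|G-\hat G\|\le(e^d-1)\|G\|$ at every frequency.

Let $\gamma_k$ be the infimum of $d(G,\hat G)$ over all strictly passive $\hat G$ of order at most $k$, symmetric or not. Let $G_S$ be the Antoulas–Sorensen model retaining a set $S$ of antistable spectral zeros. For strictly passive symmetric $m$-ports of order $n$, we prove the following.

- If $(m+1)k\le N\le n$, then some $S$ of size $N$ satisfies
$$d(G,G_S)\le\sqrt{\frac{N+1}{N+1-(m+1)k}}\;(6k+4m)\,\gamma_k .$$
This follows from a bound by the trailing positive-real singular values (Theorem 5.1). The factor does not depend on $n$, the pole locations or the passivity margin.
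- The number $(m+1)k$ is exact for all $m,k\ge1$, even among ZIP systems (Theorem 5.2).
- If $m=1$ and $\gamma_k\le\delta_*$, then some $S$ of size at most $6k$ satisfies $d(G,G_S)\le C_*\gamma_k$. Here $\delta_*$ and $C_*$ are absolute constants (Theorem 4.3).

### 1.4 Organization of the paper

Section 2 fixes notation. Section 3 relates the error to the algebraic Riccati equation (ARE) and develops the selection tools. Sections 4 and 5 treat SISO and MIMO systems, and are independent of each other. Examples and conclusions are in Sections 6 and 7.

## 2. Preliminaries

### 2.1 Passivity and the ARE

Let $G(s)=C(sI-A)^{-1}B+D$ be a real $m\times m$ transfer matrix in a minimal realization of order $n$. It is *strictly passive* if $A$ is Hurwitz and $\operatorname{Re}G(\mathrm i\omega)>0$ for all $\omega\in\mathbb R\cup\{\infty\}$. The realization is *symmetric* if $A=A^\top$, $D=D^\top$ and $C=\epsilon B^\top$ with $\epsilon=\pm1$.

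With $R=D+D^\top$, the ARE is
$$A^\top X+XA+(XB-C^\top)R^{-1}(B^\top X-C)=0.\tag{2}$$
For a solution $X$, put $L=R^{-1}(B^\top X-C)$ and $v=R^{1/2}(u-Lx)$. Then
$$2u^\top y-\tfrac{d}{dt}\,x^\top Xx=|v|^2.\tag{3}$$

A strictly passive system has extremal solutions $0<K_{\min}<K_{\max}$. The matrix $A+BL$ is stable for the first and antistable for the second [17]. In the second case its eigenvalues are the antistable spectral zeros $\mu_1,\dots,\mu_n$.

The positive-real singular values $\sigma_j$ are the square roots of the eigenvalues of $K_{\max}^{-1}K_{\min}$. Singular values, and eigenvalues $\lambda_j(\cdot)$, are listed in decreasing order. We put $\sigma_j=0$ for $j>n$, and
$$\theta_j=\operatorname{artanh}\sigma_j,\qquad\rho_j=-\log(1-\sigma_j).$$
Thus $\sigma_j\le\theta_j\le\rho_j\le2\theta_j$.

### 2.2 The hyperbolic distance

For a matrix $Y$ with $\operatorname{Re}Y>0$, the *waves* of $(u,y)\in\mathbb C^{2m}$ are
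$$a=(Y+Y^*)^{-1/2}(y+Y^*u),\qquad b=(Y+Y^*)^{-1/2}(y-Yu).$$
The power $2\operatorname{Re}u^*y$ equals $|a|^2-|b|^2$, and the graph of $Y$ is $\{b=0\}$. Put $\|(u,y)\|_Y^2=|a|^2+|b|^2$ and $J=\operatorname{diag}(I_m,-I_m)$.

A $J$-unitary matrix has singular values $e^{\pm t_l}$ with $t_1\ge\dots\ge t_m\ge0$. Its diagonal blocks have singular values $\cosh t_l$, and its off-diagonal blocks have singular values $\sinh t_l$. The change from the waves of $Y$ to those of $Y'$ is $J$-unitary. In terms of its $t_l$, define
$$d(Y,Y')=2t_1,\qquad d_1(Y,Y')=2\textstyle\sum_lt_l\le m\,d(Y,Y').$$
Both satisfy the triangle inequality, since the norms of a matrix and of its $m$-th exterior power are submultiplicative.

Set $d(G,\hat G)=\sup_\omega d(G(\mathrm i\omega),\hat G(\mathrm i\omega))$. Computing the off-diagonal block gives (1). We use three further facts.

- The squared norms $\|\cdot\|_Y^2$ and $\|\cdot\|_{Y'}^2$ differ by a factor of at most $e^{d}$. Taking $u=0$ gives $\operatorname{Re}Y'\le e^d\operatorname{Re}Y$, and hence the relative error bound stated after (1).
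- For Hermitian $Y$ the squared norm is $u^*Yu+y^*Y^{-1}y$. So $d_1(Y,Y')\ge|\log\det Y-\log\det Y'|$ for Hermitian $Y,Y'$.
- Suppose $J$-unitary matrices $\Theta,\Theta'$, acting on the waves of $D$, map the graph of $D$ onto the graphs of $Y,Y'$. Then the $t_l$ of the pair $(Y,Y')$ are those of $\Theta'^{-1}\Theta$. Indeed, $\Theta^{-1}$ produces the waves of $Y$ up to a block-diagonal unitary matrix.

### 2.3 The spectral zero method

From now on $X=K_{\max}$ and $M=A+BL$. For a symmetric system, Lemma 3.3 provides coordinates in which $M=\operatorname{diag}(\mu_i)$, and we use these.

For $S\subset\{1,\dots,n\}$, let $T$ be its complement and let $V$ consist of the columns of $I$ indexed by $S$. The Antoulas–Sorensen model $G_S$ has the realization
$$\big(X_{SS}^{-1}V^\top XAV,\;\;X_{SS}^{-1}V^\top XB,\;\;CV,\;\;D\big).$$
It is strictly passive, and it interpolates $G$ tangentially at $\mu_i$ for $i\in S$ [3], [7]. Compressing (2) by $V$ shows that $X_{SS}$ solves the reduced ARE, with closed-loop matrix $M_S=\operatorname{diag}(\mu_i)_{i\in S}$.

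### 2.4 Results quoted without proof

Let $\mathcal H$ be a real stable transfer matrix with Hankel singular values $h_j$. The following three facts are in [13].

- **(F1)** $h_1\le\|\mathcal H-\hat{\mathcal H}\|_{L^\infty}$ for every proper antistable $\hat{\mathcal H}$.
- **(F2)** Some real rational $\hat{\mathcal H}$, whose stable part has order at most $k$, satisfies $\|\mathcal H-\hat{\mathcal H}\|_{L^\infty}\le h_{k+1}$.
- **(F3)** Some real stable $\hat{\mathcal H}$ of order at most $k$, with the same feed-through, satisfies $\|\mathcal H-\hat{\mathcal H}\|_\infty\le2\sum_{j>k}h_j$.

We also use Horn's inequality [18, Sec. 3.3]. If $f$ is increasing and $f(e^t)$ is convex, the singular values of a product satisfy $\sum_jf(s_j(YY'))\le\sum_jf(s_j(Y)s_j(Y'))$.

## 3. Error estimates based on ARE solutions

Call real matrices $(M,Q,Z)$ a *triple* if $M$ is antistable, $Q>0$, $Z=[E\;\;F]$ has $2m$ columns, and
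$$MQ+QM^\top=ZJZ^\top.$$
To a triple we attach the function
$$\Theta(s)=I+Z^\top Q^{-1}(sI-M)^{-1}ZJ.$$
It is $J$-unitary on $\mathrm i\mathbb R$. Indeed, the equations $\dot x=Mx+ZJw_0$ and $w=Z^\top Q^{-1}x+w_0$ give $\frac d{dt}x^*Q^{-1}x=w^*Jw-w_0^*Jw_0$.

Let $P_E$ and $P_F$ solve $MP+PM^\top=EE^\top$ and $MP+PM^\top=FF^\top$ respectively, so that $Q=P_E-P_F$. The *angles* $\phi_j\ge0$ of the triple are defined by $\sinh^2\phi_j=\lambda_j(Q^{-1}P_F)$.

**Lemma 3.1.** *Let $e^{\pm t_l(\omega)}$ be the singular values of $\Theta(\mathrm i\omega)$. Then*
$$\textstyle\sum_lt_l(\omega)\le2\sum_j\phi_j\qquad\text{and}\qquad\sup_\omega t_1(\omega)\ge\phi_1.$$

*Proof.* We deform the triple as in [12]. For $\tau\ge0$ put
$$Z_\tau=[e^{\tau M}E\;\;\;e^{-\tau M}F],\qquad Q_\tau=e^{\tau M}P_Ee^{\tau M^\top}-e^{-\tau M}P_Fe^{-\tau M^\top}.$$
Dropping the subscript, $Z'=MZJ$, $P_F'=-FF^\top$ and $Q'=ZZ^\top\ge0$. So we have a triple for every $\tau$.

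Let $\Xi=Z^\top Q^{-1}Z$ and $q=E^\top Q^{-1}F$. The Lyapunov equation gives
$$(Z^\top Q^{-1})'=-JZ^\top Q^{-1}M+(J\Xi J-\Xi)Z^\top Q^{-1},$$
and hence $\Theta'=s(\Theta J-J\Theta)+(J\Xi J-\Xi)\Theta$. For $s=\mathrm i\omega$, the matrix $\Psi=\Theta e^{-s\tau J}$ has the same singular values as $\Theta$, and
$$\Psi'=\Big(-sJ-2\begin{bmatrix}0&q\\q^\top&0\end{bmatrix}\Big)\Psi .$$
The Hermitian part of the coefficient has eigenvalues $\pm2s_l(q)$. Therefore $\sum_lt_l=\log\|\wedge^m\Psi\|$ changes at rate at most $2\|q\|_1$, where $\|\cdot\|_1$ is the trace norm. As $\tau\to\infty$, the block $\Theta_{22}$ tends to $I$, so every $t_l$ tends to $0$. At $\tau=0$ we thus have $\sum_lt_l\le2\int_0^\infty\|q\|_1\,d\tau$.

Choose analytic eigenvalue branches of the pencil $(P_F,Q)$, with $Q$-orthonormal eigenvectors $\zeta_j$. Then
$$(\sinh^2\phi_j)'=-\cosh^2\phi_j\,|F^\top\zeta_j|^2-\sinh^2\phi_j\,|E^\top\zeta_j|^2 .$$
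The rank of $P_F$ is constant. On a zero branch, this formula gives $F^\top\zeta_j=0$. On a positive branch it gives $-\phi_j'\ge|E^\top\zeta_j||F^\top\zeta_j|$. Since $q=\sum_jE^\top\zeta_j\zeta_j^\top F$, we get $\|q\|_1\le-\sum_j\phi_j'$. Integration proves the first claim.

For the second claim, take $\tau=0$. The function $\Theta_{12}(-s)=E^\top Q^{-1}(sI+M)^{-1}F$ has controllability Gramian $P_F$. Its observability Gramian is at least $Q^{-1}$, because $M^\top Q^{-1}+Q^{-1}M\le Q^{-1}EE^\top Q^{-1}$. By (F1), $\sup_\omega\sinh t_1\ge\sinh\phi_1$. ∎

**Lemma 3.2.** *Let $G$ be strictly passive, and put*
$$Q=X^{-1},\qquad E=BR^{-1/2},\qquad F=X^{-1}C^\top R^{-1/2}.$$

1. *$(M,Q,Z)$ is a triple with angles $\theta_j$, and $\Theta(\mathrm i\omega)$ maps the graph of $D$ onto that of $G(\mathrm i\omega)$. Hence $d_1(G(0),D)\le4\sum_j\theta_j$.*
2. *Suppose $M$ is diagonal. Let $\Theta_T$ and $\phi_j$ belong to the triple $(M_T,Q_{TT},Z_T)$, where $Z_T$ consists of the rows of $Z$ in $T$. Then $d(G,G_S)=2\sup_\omega\log\|\Theta_T(\mathrm i\omega)\|$. Hence*
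$$2\phi_1\le d(G,G_S)\le4\textstyle\sum_j\phi_j.\tag{4}$$

*Proof.* 1) The Lyapunov equation is a rearrangement of (2). In the waves of $D$, the system reads
$$\dot x=Mx+Ev,\qquad a=E^\top Xx+v,\qquad b=F^\top Xx.$$
So $(a,b)=\Theta\cdot(v,0)$. Subtracting the AREs for $K_{\max}$ and $K_{\min}$ gives $P_E=(K_{\max}-K_{\min})^{-1}$. Thus $Q^{-1}P_F=XP_E-I$ has eigenvalues $\sigma_j^2/(1-\sigma_j^2)=\sinh^2\theta_j$. Now apply Lemma 3.1.

2) In the same way, the graph of $G_S$ is produced by the function $\Theta_S$ of the triple $(M_S,X_{SS}^{-1},\hat Z)$, where $\hat Z=X_{SS}^{-1}(XZ)_S$. By Section 2.2 it suffices to prove $\Theta=\Theta_S\Theta_T$.

Let $x=(sI-M)^{-1}ZJw_0$, $w=\Theta w_0$, $w_1=\Theta_Tw_0$ and $\hat x=X_{SS}^{-1}(Xx)_S$. Block inversion gives $x=Q_{:,T}Q_{TT}^{-1}x_T+V\hat x$. Therefore
$$w=w_1+\hat Z^\top X_{SS}\hat x.$$
The Lyapunov equation gives $(sI+M)Xx=XZJw$. Take the rows in $S$, substitute for $w$, and use the reduced Lyapunov equation. The result is $(sI-M_S)\hat x=\hat ZJw_1$. Hence $w=\Theta_Sw_1$. ∎

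The next lemma exhibits the $\sigma_j$ as the eigenvalues of a Cauchy-like matrix built on the spectral zeros. It is a symmetric form of their classical description as Hankel singular values of the phase function [19].

**Lemma 3.3.** *A strictly passive symmetric system satisfies*
$$\log\det G(0)-\log\det D=4\epsilon\textstyle\sum_j\theta_j.\tag{5}$$
*It has coordinates in which $M=\operatorname{diag}(\mu_i)>0$ and*
$$P_F=K,\quad P_E=K^{-1},\quad Q=K^{-1}-K,\quad F=\epsilon KE,\quad K_{ij}=\frac{(FF^\top)_{ij}}{\mu_i+\mu_j},\tag{6}$$
*where $\lambda_j(K)=\sigma_j$. Conversely, every diagonal $M>0$ and every $F$ for which $0<K<I$ arise in this way.*

*Proof.* In symmetric coordinates $K_{\min}=X^{-1}$ [1, Sec. 3]. So $X>I$, and $X^{-1}$ has eigenvalues $\sigma_j$. With $\Pi=BR^{-1}B^\top$, the ARE is
$$AX+XA+(X-\epsilon I)\Pi(X-\epsilon I)=0.$$
It yields
$$(X-\epsilon I)(A-2\epsilon\Pi)(X-\epsilon I)=(X+\epsilon I)A(X+\epsilon I)=-(X^2-I)M.$$
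Since $\det G(0)/\det D=\det(A-2\epsilon\Pi)/\det A$, the first equality gives (5).

The second equality shows that $(X^2-I)M$ is symmetric positive definite. So, for a suitable orthogonal $O$, the basis $(X^2-I)^{-1/2}O$ diagonalizes $M$. Transforming $Q=X^{-1}$, $P_E=(X-X^{-1})^{-1}$ and $F=\epsilon X^{-1}E$ gives (6), with $K=O^\top X^{-1}O$.

For the converse, let $W=(I-K)^{1/2}(I+K)^{-1/2}$ and
$$A=-WMW,\qquad B=C^\top=(I-K^2)^{-1/2}F,\qquad D=\tfrac12I.\tag{7}$$
This system is strictly passive. Substitution shows that $X=K^{-1}$ solves its ARE. The construction above, with $O=I$, returns $M$ and $F$. The system is minimal because $P_E=K^{-1}>0$ and the realization is symmetric. ∎

We need the following auxiliary lower bounds on the optimal error.

**Lemma 3.4.** *For a strictly passive symmetric system,*
$$2\theta_{k+1}\le\gamma_k,\qquad2\textstyle\sum_{j>k}\theta_j\le(k+m)\gamma_k .$$

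*Proof.* We first show that any two strictly passive systems satisfy
$$|\theta_j(G)-\theta_j(\hat G)|\le\tfrac12d(G,\hat G).\tag{8}$$
Give $L^2(\mathbb R,\mathbb C^{2m})$ the norm $\|w\|_G^2=\frac1{2\pi}\int\|\hat w(\omega)\|^2_{G(\mathrm i\omega)}d\omega$. Decompose it into the space $\mathfrak B$ of trajectories of $G$ and its orthogonal complement. The total supplied energy is then the quadratic form $\operatorname{diag}(I,-I)$.

Let $\mathcal S$ multiply signals by $1$ in the past and by $-1$ in the future. It is an involution and is self-adjoint for the energy form. Hence
$$\mathcal S=\begin{bmatrix}P&Y\\-Y^*&\tilde P\end{bmatrix},\qquad P=P^*,\quad\tilde P=\tilde P^*,\quad YY^*=P^2-I .$$

By (3), a trajectory with $x(0)=x_0$ has past energy $x_0^*K_{\max}x_0+\|v_-\|^2$ and future energy $-x_0^*K_{\min}x_0+\|v_+\|^2$. Here $v_-$ is formed with $K_{\max}$, and $v_+$ with $K_{\min}$. The two closed loops are antistable and stable respectively, so $(x_0,v_-,v_+)$ are free coordinates on $\mathfrak B$.

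The squared norm is the sum of the two energies, and the form of $P$ is their difference. So $P$ is unitarily equivalent to $\operatorname{diag}(\cosh2\theta_j)\oplus I\oplus(-I)$. The nonzero singular values of $Y$ are therefore $\sinh2\theta_j$.

The operator $\mathcal T=\mathcal S^*\mathcal S$ is unitarily equivalent to its inverse $\mathcal S\mathcal S^*$, and
$$\mathcal T+\mathcal T^{-1}-2I=4\operatorname{diag}(YY^*,Y^*Y).$$
Its eigenvalues above $1$ are thus $e^{4\theta_j}$, $j\le n$. So for every $j$, the $j$-th max–min value of $\|\mathcal Sw\|_G^2/\|w\|_G^2$ is $e^{4\theta_j}$. Replacing $G$ by $\hat G$ changes this ratio by a factor of at most $e^{2d(G,\hat G)}$. This proves (8).

Now let $\hat G$ have order at most $k$, and put $d=d(G,\hat G)$. Taking $j=k+1$ in (8) gives the first claim. By (5), the triangle inequality, Lemma 3.2 and (8),
$$4\sum_j\theta_j\le d_1(G(0),D)\le2md+4\sum_{j\le k}\theta_j(\hat G)\le2(m+k)d+4\sum_{j\le k}\theta_j .$$
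This gives the second claim. ∎

We now turn to the selection of $S$. Volume sampling applied directly to $Q^{-1}$ would make only one factor of $Q_{TT}^{-1}K_{TT}$ small, which loses a square root. The following rescaling lets us make both factors small, at the cost of $mk$ further spectral zeros.

**Lemma 3.5.** *In the coordinates (6), for every $k\ge0$ and $\eta>0$ there is an invertible real diagonal matrix $\beta$ such that:*

1. *$K-\beta K\beta$ and $K^{-1}-\beta K^{-1}\beta$ are positive semidefinite, of rank at most $mk$;*
2. *$\lambda_j(\beta K\beta)\le\min(\sigma_j,\sigma_{k+1}+\eta)$ for all $j$.*

*Proof.* Take $\beta=\chi(-M)\chi(M)^{-1}$, where $\chi$ is a real Hurwitz polynomial of degree at most $k$. Up to sign, $\beta$ is a product of at most $k$ factors $\beta_\tau=(M-\tau I)(M+\bar\tau I)^{-1}$ with $\operatorname{Re}\tau>0$.

If $MP+PM=YY^*$, then (cf. [14])
$$P-\beta_\tau P\beta_\tau^*=2\operatorname{Re}\tau\;(M+\bar\tau I)^{-1}YY^*(M+\tau I)^{-1}.$$
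Also $\beta_\tau P\beta_\tau^*$ solves the same equation with $\beta_\tau Y$ in place of $Y$. Iterating from $Y=F$ and from $Y=E$ proves 1), for every $\chi$.

Both Gramians of $\mathcal H(s)=F^\top(sI+M)^{-1}F$ equal $K$. Take $\hat{\mathcal H}$ from (F2), and let $\chi$ be the characteristic polynomial of its stable part. Multiply $\mathcal H-\hat{\mathcal H}$ by the all-pass function $\chi(s)/\chi(-s)$. This removes the stable poles of $\hat{\mathcal H}$. The stable part of the product is $F^\top\beta(sI+M)^{-1}F$, with Gramians $K$ and $\beta K\beta$.

By (F1), $\lambda_1(K\beta K\beta)\le\sigma_{k+1}^2$. Since $\beta K\beta\le K$, it follows that $\lambda_1(\beta K\beta)\le\sigma_{k+1}$. A small perturbation of $\chi$ makes $\beta$ invertible and raises this bound by at most $\eta$. Together with $\beta K\beta\le K$, this proves 2). ∎

For $H>0$, let $H^S=((H^{-1})_{TT})^{-1}$ be the Schur complement of $H_{SS}$. The first inequality below is due to Guruswami and Sinop [15]. We also need its determinant version.

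**Lemma 3.6.** *Let $0\le r\le N\le n$ and $c=\frac{N+1}{N+1-r}$. Draw $S$ of size $N$ with probability proportional to $\det H_{SS}$. Then*
$$\mathbb E\operatorname{tr}H^S\le c\sum_{j>r}\lambda_j(H),\qquad\mathbb E\det(I+c^{-1}H^S)\le\prod_{j>r}(1+\lambda_j(H)).$$

*Proof.* Let $e_j$ denote the $j$-th elementary symmetric function of the eigenvalues. The product $\det H_{SS}\,e_j(H^S)$ is the sum of the principal minors of $H$ of size $N+j$ that contain $S$. Hence
$$\mathbb E\,e_j(H^S)=\tbinom{N+j}j\,e_{N+j}(H)/e_N(H).$$
Every set of $N+j$ indices contains at least $N-r+j$ indices above $r$. Comparing monomials gives
$$\tbinom{N-r+j}j\,e_{N+j}(H)\le e_N(H)\,e_j(\lambda_{r+1},\dots,\lambda_n).$$
The ratio of the two binomial coefficients is $\prod_{l=1}^j\frac{N+l}{N-r+l}\le c^j$. So $\mathbb E\,e_j(H^S)\le c^je_j(\lambda_{r+1},\dots,\lambda_n)$ for all $j$, which implies both claims. ∎

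## 4. Selection of spectral zeros in SISO systems

In this section $m=1$. Since $K>0$, the $\mu_i$ are distinct, and $E$ and $F$ have no zero entries. Put $\xi_i=\log\mu_i$ and
$$z_i^S=K_{ii}\prod_{j\in S}\tanh\frac{\xi_i-\xi_j}2=K_{ii}\prod_{j\in S}\frac{\mu_i-\mu_j}{\mu_i+\mu_j}.$$

The unit vectors $\psi_i=\sqrt{2\mu_i}\,e^{-\mu_it}$ in $L^2(0,\infty)$ have inner products $\operatorname{sech}\frac{\xi_i-\xi_j}2$. For $z\in\mathbb C^n$, let $\Gamma(z)=\sum_iz_i\psi_i\psi_i^*$. When $\|\Gamma(z)\|<1$, let
$$\Phi(z)=\operatorname{tr}\operatorname{artanh}\Gamma(z)=\sum_{l\text{ odd}}\frac1l\operatorname{tr}\Gamma(z)^l .$$
This is an odd function of $z$. Products of vectors below are entrywise.

**Lemma 4.1.** *Suppose $\|\Gamma(|z^S|)\|<1$, and let $\kappa_i=\frac{\mu_i-\mathrm i\omega}{\mu_i+\mathrm i\omega}$. Then*
$$\tanh\tfrac12d\big(G(\mathrm i\omega),G_S(\mathrm i\omega)\big)=\big|\tanh\big(\Phi(z^S)+\Phi(\kappa z^S)\big)\big|.$$

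*Proof.* By the proof of Lemma 3.2, the left side is $|\Theta_{21}/\Theta_{11}|$ for $\Theta=\Theta_T(\mathrm i\omega)$. We work on the index set $T$. Rescale the states so that $E$ becomes the all-ones vector $\mathbf 1$ and $F$ becomes $f=(F_i/E_i)$. Then $P_E=\mathcal C=[1/(\mu_i+\mu_j)]$.

The classical inverse of a Cauchy matrix is
$$\mathcal C^{-1}=\operatorname{diag}(g)\,\mathcal C\operatorname{diag}(g),\qquad g=\mathcal C^{-1}\mathbf 1,\quad g_i=2\mu_i\prod_{j\in T\setminus\{i\}}\frac{\mu_i+\mu_j}{\mu_i-\mu_j}.$$
Apply the same formula on the full index set to the relation $E=\epsilon K^{-1}F$ in (6). This gives $f_ig_i=2\epsilon\mu_iz_i^S$.

Put $U=\mathcal C\operatorname{diag}(g)$ and $W=\operatorname{diag}(f)U$. Then
$$U^2=I,\quad\mathbf 1g^\top=M+UMU,\quad Q=(I-W^2)\mathcal C,\quad(\mathbf 1\pm f)^\top\mathcal C^{-1}=g^\top(I\pm W).$$
With $s=\mathrm i\omega$, the rank-one determinant formula yields
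$$\Theta_{11}\pm\Theta_{21}=1+g^\top(I\mp W)^{-1}(sI-M)^{-1}\mathbf 1=\frac{\det(sI+M)}{\det(sI-M)}\cdot\frac{\det(I\pm\operatorname{diag}(\kappa)W)}{\det(I\mp W)}.$$
The matrices $W$ and $\operatorname{diag}(\kappa)W$ have the same nonzero eigenvalues as $\epsilon\Gamma(z^S)$ and $\epsilon\Gamma(\kappa z^S)$ respectively. Hence
$$\frac{\Theta_{11}+\Theta_{21}}{\Theta_{11}-\Theta_{21}}=\exp\big(2\epsilon[\Phi(z^S)+\Phi(\kappa z^S)]\big),$$
which proves the claim. ∎

Regard $|z_i|$ as a mass at the point $\xi_i$. Call $z$ *$\delta$-thin* if every closed interval of length $1$ has mass at most $\delta$. For such $z$ and every real $y$,
$$\textstyle\sum_i|z_i|e^{-|\xi_i-y|}\le4\delta.\tag{9}$$
Write $z_{\ge y}$ and $z_{<y}$ for the parts of $z$ with $\xi_i\ge y$ and $\xi_i<y$.

**Lemma 4.2.** *Let $\delta\le1/30$, and let $z$ and $z'$ be $\delta$-thin. Then $\|\Gamma(z)\|\le9\delta$, and*
$$|\Phi(z)-\Phi(z')|\le2\textstyle\sum_i|z_i-z_i'|,\qquad|\Phi(z)-\Phi(z_{\ge y})-\Phi(z_{<y})|\le\delta .$$

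*Proof.* The spectral radius of a matrix is at most its largest absolute row sum. So
$$\|\Gamma(z)\|\le\|\Gamma(|z|)\|\le\max_i\sum_j|z_j|\operatorname{sech}\tfrac{\xi_i-\xi_j}2\le2\delta\sum_{l\ge0}\operatorname{sech}\tfrac l2\le9\delta.$$
Thin vectors form a convex set. On it, $|\partial\Phi/\partial z_i|=|\psi_i^*(I-\Gamma^2)^{-1}\psi_i|\le2$. This gives the Lipschitz bound.

For the last claim, let $\Gamma_+=\Gamma(z_{\ge y})$ and $\Gamma_-=\Gamma(z_{<y})$. Then
$$\|\Gamma_+\Gamma_-\|_1\le\delta^2\sum_{l,l'\ge0}\operatorname{sech}\tfrac{l+l'}2\le13\delta^2.$$
Every mixed word in $\operatorname{tr}(\Gamma_++\Gamma_-)^l$ contains $\Gamma_+\Gamma_-$ after a cyclic shift. The mixed words therefore contribute at most $\sum_{l=3,5,\dots}\frac{2^l}l\,13\delta^2(9\delta)^{l-2}\le\delta$. ∎

**Theorem 4.3.** *There are absolute constants $\delta_*,C_*>0$ with the following property. Let $G$ be a strictly passive symmetric SISO system, and let*
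$$\delta_k=2\max\Big(\sigma_{k+1},\ \frac1{k+1}\sum_{j>k}\sigma_j\Big).$$
*Then $\delta_k\le\gamma_k$. If $\delta_k\le\delta_*$, some set $S$ of at most $6k$ spectral zeros satisfies*
$$d(G,G_S)\le C_*\delta_k\le C_*\gamma_k .$$

*Proof.* Lemma 3.4 gives $\delta_k\le\gamma_k$. If $n\le6k$, retain all the spectral zeros. Otherwise write $\delta=\delta_k>0$ and assume $\delta\le1/30$. We build $S$ in three steps. All $O(\cdot)$ constants are absolute.

*Step 1: $4k$ spectral zeros reduce the total mass to $(k+1)\delta$.* Let $H=\beta^{-1}K\beta^{-1}$, with $\beta$ from Lemma 3.5. The matrices $H^{-1}$ and $K^{-1}$ differ by rank at most $k$, so $\lambda_{k+j}(H)\le\sigma_j$. By Cauchy's determinant formula, the diagonal entries of $H^S$ are $(z_i^S)^2/(K_{ii}\beta_i^2)$.

Lemma 3.6, with $r=2k$ and $N=4k$, gives a set $S_1$ with
$$\sum_i\frac{(z_i^{S_1})^2}{K_{ii}\beta_i^2}\le2\sum_{j>k}\sigma_j\le(k+1)\delta .$$
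For small $\eta$ we also have
$$\sum_iK_{ii}\beta_i^2\le k(\sigma_{k+1}+\eta)+\sum_{j>k}\sigma_j\le(k+1)\delta.$$
By Cauchy–Schwarz, $\sum_i|z_i^{S_1}|\le(k+1)\delta$.

*Step 2: $k$ more make the mass thin.* Scan the remaining points in increasing order, adding up their masses. Whenever the sum exceeds $\delta$, retain the current point and reset the sum. This retains at most $k$ points. They divide the other points into runs of mass at most $\delta$.

A unit interval that contains $l$ of the newly retained points meets at most $l+1$ runs. Retaining those points multiplies its masses by at most $\tanh^l(1/2)\le2^{-l}$. Since $(l+1)2^{-l}\le1$, the enlarged set $S_2$ makes $z^{S_2}$ $\delta$-thin. Retaining further points only decreases the masses.

*Step 3: $k$ more produce cancellation.* For a set $\mathcal U$ of further points, define the partial sum
$$p_{\mathcal U}(y)=\Phi\big(z^{S_2\cup\mathcal U}_{\ge y}\big).$$
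We have $|\tanh(t/2)-\operatorname{sign}t|\le2e^{-|t|}$. So Lemma 4.2, (9) and the oddness of $\Phi$ give two facts, with an absolute constant $c_1$.

- **(a)** Retaining a point $y'$ reflects the partial sums below it. For $y\le y'$,
$$|p_{\mathcal U\cup\{y'\}}(y)-2p_{\mathcal U}(y')+p_{\mathcal U}(y)|\le c_1\delta.$$
- **(b)** Retaining any number of points that are $\le y$ and pairwise more than $1$ apart changes $p_{\mathcal U}(y)$ by $O(\delta)$. Indeed, for $\xi\ge y$ the product of their factors differs from $1$ by at most $4e^{-(\xi-y)}$.

Put $h=(c_1+3)\delta$. Let $y_0$ be the largest point outside $S_2$, and let $\mathcal U_0=\emptyset$. Given $y_j$ and $\mathcal U_j$, let $y_{j+1}<y_j$ be the largest point outside $S_2$ for which
$$\Delta_j=p_{\mathcal U_j}(y_{j+1})-p_{\mathcal U_j}(y_j)$$
has modulus at least $h$. Stop if there is none. Put $\mathcal U_{j+1}=\mathcal U_j\cup\{y_j\}$ if $\Delta_j\,p_{\mathcal U_j}(y_j)>0$, and $\mathcal U_{j+1}=\mathcal U_j$ otherwise.

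Passing a single point changes a partial sum by at most $2\delta$. So $|\Delta_j|\le h+2\delta$ and $|p_{\mathcal U_0}(y_0)|\le2\delta$. By (a), the move from $p_{\mathcal U_j}(y_j)$ to $p_{\mathcal U_{j+1}}(y_{j+1})$ has size at most $2h$. Its sign is opposite to that of $p_{\mathcal U_j}(y_j)$, unless the latter is zero. By induction, $|p_{\mathcal U_j}(y_j)|\le2h$ for all $j$.

By the Lipschitz bound, each interval $[y_{j+1},y_j)$ carries $z^{S_2}$-mass at least $h/2>\delta$. Hence there are at most $k$ such intervals, and each is longer than $1$.

Let $\mathcal U$ be the final set and $S=S_2\cup\mathcal U$, so that $|S|\le6k$. For $y\in[y_{j+1},y_j]$, the stopping rule gives $p_{\mathcal U_j}(y)=O(\delta)$. Then (a) and (b) give $p_{\mathcal U}(y)=O(\delta)$. Below the last $y_j$ this follows from the stopping rule alone, and above $y_0$ the partial sum is zero.

Finally take $y=\log|\omega|$. Then $\kappa_i$ is within $2e^{-|\xi_i-y|}$ of $1$ for $\xi_i\ge y$, and of $-1$ for $\xi_i<y$. Lemma 4.2 and (9) give
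$$\Phi(z^S)+\Phi(\kappa z^S)=2p_{\mathcal U}(y)+O(\delta)=O(\delta),$$
uniformly in $\omega\ne0$. For small enough $\delta_*$, Lemma 4.1 now gives $d(G,G_S)=O(\delta)$. ∎

## 5. Selection of spectral zeros in MIMO systems

The next theorem holds for any number of ports and needs no smallness assumption.

**Theorem 5.1.** *Let $G$ be a strictly passive symmetric $m$-port of order $n$. Let $(m+1)k\le N\le n$ and $c=\frac{N+1}{N+1-(m+1)k}$. Then some set $S$ of $N$ spectral zeros satisfies*
$$d(G,G_S)\le\sqrt c\,\Big(2k\rho_{k+1}+4\sum_{j>k}\rho_j\Big)\le\sqrt c\,(6k+4m)\,\gamma_k .$$
*If $N\ge2(m+1)k$, then $c<2$.*

*Proof.* Take $\beta$ from Lemma 3.5, and put $H=(\beta Q\beta)^{-1}$. Since $\beta K\beta\le K$,
$$H^{-1}=\beta K^{-1}\beta-\beta K\beta\ \ge\ Q-(K^{-1}-\beta K^{-1}\beta).$$
The last bracket has rank at most $mk$. By Weyl's inequalities,
$$1+\lambda_{mk+j}(H)\le1+\lambda_j(Q^{-1})=1+\frac{\sigma_j}{1-\sigma_j^2}\le e^{\rho_j}.$$
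Lemma 3.6, with $r=(m+1)k$, gives a set $S$ of size $N$ such that
$$\sum_j\log(1+x_j^2)\le\sum_{j>k}\rho_j,\qquad\text{where }x_j^2=\lambda_j(c^{-1}H^S).\tag{10}$$
Put $y_j^2=\lambda_j((\beta K\beta)_{TT})$. By Lemma 3.5 and eigenvalue interlacing, as $\eta\to0$,
$$-\sum_j\log(1-y_j^2)\le k\rho_{k+1}+\sum_{j>k}\rho_j+o(1).\tag{11}$$

The matrix $Q_{TT}^{-1}K_{TT}$ is similar to $H^S(\beta K\beta)_{TT}$. So the numbers $\sinh\phi_j$ in (4) are the singular values of $(H^S)^{1/2}((\beta K\beta)_{TT})^{1/2}$. The function $\operatorname{arsinh}$ is concave on $[0,\infty)$, while $\operatorname{arsinh}(e^t)$ is convex. Horn's inequality gives
$$\sum_j\phi_j\le\sum_j\operatorname{arsinh}(\sqrt c\,x_jy_j)\le\sqrt c\sum_j\operatorname{arsinh}(x_jy_j).$$

For $x\ge0$ and $0\le y<1$, put $p=1+x^2$ and $w=p/(1-y^2)$. Then
$$x^2y^2=\frac{(p-1)(w-p)}w\le\frac{(w-1)^2}{4w}=\sinh^2\frac{\log w}2 .$$
That is, $2\operatorname{arsinh}(xy)\le\log(1+x^2)-\log(1-y^2)$.

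Combining this with (4), (10) and (11) gives the first inequality of the theorem, up to $o(1)$. There are finitely many sets $S$, so we may let $\eta\to0$. The second inequality follows from $\rho_j\le2\theta_j$ and Lemma 3.4. ∎

*Remark.* Once $K$ and $\beta$ are known, a set satisfying (10) can be found with polynomially many arithmetic operations. As in [16], choose one index at a time so that the conditional expectation of $\det(I+c^{-1}H^S)$ does not increase. The formula in the proof of Lemma 3.6 computes this expectation from the characteristic polynomial of the current Schur complement.

We next show that not even one spectral zero can be saved.

**Theorem 5.2.** *For all $m,k\ge1$ there are strictly passive symmetric $m$-ports $G^h$ of order $(m+1)k$, defined for small $h>0$, whose poles and zeros interlace strictly and for which*
$$\frac1{\gamma_k(G^h)}\,\min_{|S|<(m+1)k}d(G^h,G^h_S)\longrightarrow\infty\qquad\text{as }h\to0 .$$

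*Proof.* Let $n=(m+1)k$ and $\mu_i=1+hi$ for $i=1,\dots,n$. Define
$$F_{i1}=h,\qquad F_{il}=h^{k+1}i^{\,lk}\quad(2\le l\le m).$$
Implied constants below depend only on $m$ and $k$.

For $x\in\mathbb R^n$, let $\nu_j(x)=\sum_ii^jx_i$. The moments $\nu_0,\dots,\nu_{n-1}$ are linear coordinates on $\mathbb R^n$. In $L^2(e^{-2t}dt)$, Taylor's formula gives
$$\sum_ix_ie^{-hit}=\sum_{j<n}\frac{(-ht)^j}{j!}\nu_j(x)+O(h^n|x|).$$
The functions $t^j$ are linearly independent, so the remainder is $O(h)$ times the norm of the sum. Therefore
$$\int_0^\infty\Big|\sum_ix_ie^{-\mu_it}\Big|^2dt\asymp\sum_{j<n}h^{2j}\nu_j(x)^2 .$$
Apply this to each column of $F$ in $x^\top Kx=\int_0^\infty|F^\top e^{-Mt}x|^2dt$. We obtain
$$x^\top Kx\gtrsim\sum_{j<2k}h^{2j+2}\nu_j^2+\sum_{l=2}^m\sum_{j<k}h^{2k+2j+2}\nu_{lk+j}^2\ \ge\ h^{4k}\sum_{j<n}\nu_j^2 .$$
On the subspace $\nu_0=\dots=\nu_{k-1}=0$ we get $x^\top Kx\lesssim h^{2k+2}|x|^2$. Thus
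$$K_{ii}\asymp h^2,\qquad\sigma_n\gtrsim h^{4k},\qquad\sigma_{k+1}\lesssim h^{2k+2}.$$

In particular $0<K<I$ for small $h$, and (7) defines a system $G=G^h$. It has $A=-M+O(h^2)$ and $BD^{-1}B^\top=O(h^2)$. The gaps between its poles therefore exceed $\lambda_1(BD^{-1}B^\top)$. For a minimal symmetric system, this implies strict interlacing of poles and zeros [1, Sec. 5].

If $S$ omits the index $i$, then $\sinh^2\phi_1\ge K_{ii}/Q_{ii}\ge K_{ii}\sigma_n$. By (4),
$$d(G,G_S)\gtrsim h^{2k+1}.$$

It remains to bound $\gamma_k$. The Cayley transform $(G-D)(G+D)^{-1}$ equals $B^\top(sI-A_0)^{-1}B$, with $A_0=A-BB^\top$. The ARE for $K_{\min}=K$ reads
$$A_0K+KA_0+BB^\top+KBB^\top K=0.$$
So both Gramians of the Cayley transform are at most $K$. By (F3), it has $H^\infty$ norm $O(h^2)$, and it has an approximant of order at most $k$ with error $O(h^{2k+2})$.

The inverse Cayley transform of this approximant is strictly passive. Near $D$, the distance $d$ is comparable to the norm distance, by (1). Hence $\gamma_k\lesssim h^{2k+2}$, and the ratio in the theorem is $\gtrsim1/h$. ∎

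## 6. Examples

**Example 6.1 (the RC network of Section 1.2).** With $\mu_1\approx1.542$ and $\mu_2\approx3.553$,
$$K\approx\begin{bmatrix}0.173&0.132\\0.132&0.120\end{bmatrix},\qquad\sigma_1\approx0.282,\quad\sigma_2\approx0.0115 .$$
Thus $4(\theta_1+\theta_2)\approx1.20\approx\log G(0)$, in agreement with (5). When only the index $i$ is discarded, the error is $4\operatorname{artanh}|z_i^S|$, with $|z_i^S|\approx0.395K_{ii}$. This gives the values $0.189$ and $0.274$ quoted earlier.

**Example 6.2 (comparison with balanced truncation).** In (7) take $m=1$, $n\ge2$, $\mu_i=\ell^i$ and $F_i^2=2\mu_i/n$. Then $\operatorname{tr}K=1$, and $K\to I/n$ as $\ell\to\infty$. Since $\delta_k\le2/(k+1)$, Theorem 4.3 applies whenever $k+1\ge2/\delta_*$. At most $6k$ spectral zeros then give an error of at most $2C_*/(k+1)$, whatever $n$ is.

Positive-real balanced truncation to order $N$ gives a symmetric system whose ARE is solved by $\operatorname{diag}(\sigma_1^{-1},\dots,\sigma_N^{-1})$. By the computation that proves (5), its error at $s=0$ is
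$$4\sum_{j>N}\theta_j\ge4(1-N\sigma_1).$$
For large $\ell$, this exceeds $1$ for every $N\le n/2$. So the conclusion of Theorem 4.3 fails for balanced truncation, even if $6k$ is replaced by any function of $k$.

## 7. Concluding remarks

For strictly passive symmetric $m$-ports, $(m+1)k$ is the exact number of spectral zeros needed to match the best model of order $k$ up to a system-independent factor (Theorems 5.1 and 5.2). For one port and small optimal error, $6k$ spectral zeros achieve an absolute factor (Theorem 4.3). Both results rest on the matrix $K$ in (6), which links the spectral zeros to the positive-real singular values.

Three questions remain open. We do not know whether the factor $6k+4m$ can be replaced by an absolute constant for MIMO systems when $O(mk)$ spectral zeros are retained. We do not know whether the threshold $\delta_*$ can be removed. Finally, it would be useful to obtain the same bounds for models that both retain spectral zeros and remain RC or RL.
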